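# For VC Classes, a Near-Linear Unlabeled Sample Is Almost as Good as Knowing the Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The benefit of unlabeled data is usually measured by an idealization in which the learner is told the domain distribution. We determine how many unlabeled samples it takes to obtain this benefit in the non-agnostic PAC-model. Fix $\gamma>0$ and a class of finite VC-dimension $d$. We construct a semi-supervised learner that uses $O\big(\frac d\varepsilon\log\frac1\varepsilon\cdot\min\{d,\log\frac1\varepsilon\}\big)$ unlabeled samples. Under every distribution, it needs at most $1+\gamma$ times as many labels as the best learner that knows the distribution. It loses a factor $1+\gamma$ in the accuracy $\varepsilon$ and an additive $\gamma$ in the confidence. (Either both learners may return randomized classifiers, or both are proper.) For large $d$ and small $\varepsilon$, this number of unlabeled samples is optimal in the worst case over classes, even if any constant-factor loss in labels and accuracy is tolerated. We obtain matching bounds for all label factors up to a small multiple of $d$. If no extra labels are allowed, some classes require $\Omega(d^2)$ unlabeled samples at constant accuracy.

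**Keywords and phrases** semi-supervised learning, fixed-distribution learning, sample complexity

## 1 Introduction

A PAC-learner for a concept class $C$ sees random instances from a distribution $P$, labeled by a target $c\in C$. With probability at least $1-\delta$ it must return a hypothesis of error at most $\varepsilon$. A semi-supervised learner also receives unlabeled instances from $P$. No amount of these can be more useful than $P$ itself, so learning under a fixed, known distribution [3] marks the limit of what unlabeled data can achieve. Ben-David, Lu and Pál [2] asked whether this limit is substantially better than supervised learning when no assumption ties $c$ to $P$. It is:

- Darnstädt, Simon and Szörényi [5] showed that the ratio of the two label complexities is unbounded for the classes of Boolean literals. They also bounded it by $O(d\log(1/\varepsilon))$ for classes of VC-dimension $d$ that contain the constant functions, if the supervised learner may have twice the error.
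- Golovnev, Pál and Szörényi [9] showed that, for literals and constant accuracy, the ratio is of order $d$.

As pointed out in [5], a large sample from $P$ is not the same as knowledge of $P$. This leaves a basic question. Can one semi-supervised learner reach the fixed-distribution label complexity under every $P$, and how large must its unlabeled sample be? The closest earlier results are the following.

- Balcan and Blum [1] use $\tilde O(d/\varepsilon^2)$ unlabeled samples to build a cover of $C$, and then learn from $O(\log(\text{cover size})/\varepsilon)$ labels. This reproduces the upper bound of [3], which can exceed the true fixed-distribution complexity by a factor of order $1/\varepsilon$. Parities under the uniform distribution are an example.
- Dughmi and Pour [6, 7] weaken the benchmark to those $m$-sample guarantees that can be certified from $m$ unlabeled samples. In [7] they approximately match such guarantees, for arbitrary classes, with $m$ labels and on the order of $m^2$ unlabeled samples. Guarantees that cannot be certified are not covered, and these are the ones responsible for the gap in [5].

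We answer the question for VC classes, with the unrestricted benchmark and with matching bounds.

### Main Results

A hypothesis is a map $h:X\to[0,1]$, read as a classifier that predicts 1 with probability $h(x)$. Its error is $\mathbb E_P|h-c|$. We use three label complexities, each for error at most $\varepsilon$ with probability at least $1-\delta$ on every target in $C$.

- $m_{C,P}(\varepsilon,\delta)$ is the least number of labeled samples that suffices for a learner that knows $P$.
- $m^{\rm pr}_{C,P}(\varepsilon,\delta)$ is the same quantity for proper learners, whose hypotheses lie in $C$.
- $m^A_{C,P}(\varepsilon,\delta)$ is the least $n_0$ such that the semi-supervised learner $A$, which does not know $P$, succeeds with every number $n\ge n_0$ of labeled samples.

The number of unlabeled samples of $A$ is fixed in advance, and $A$ does not choose which points are labeled. Define
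$$u_*(d,\varepsilon,K)=\frac{d\ln(1/\varepsilon)}{\varepsilon}\left(1+\frac{\min\{d,\ln(1/\varepsilon)\}}{K}\right).$$

▶ **Theorem 1.** *For every $\gamma\in(0,1)$ there is a constant $\kappa$ with the following property. Let $\mathrm{VCdim}(C)\le d$, $0<\varepsilon\le1/4$ and $K\ge1+\gamma$. Then there is a semi-supervised learner $A$ that uses at most $\kappa\, u_*(d,\varepsilon,K)$ unlabeled samples and satisfies, for all $P$ and all $\delta$,*
$$m^A_{C,P}\big((1+\gamma)\varepsilon,\ \delta+\gamma\big)\le K\cdot m_{C,P}(\varepsilon,\delta).$$
*There is also a proper learner with the same guarantee relative to $m^{\rm pr}_{C,P}(\varepsilon,\delta)$.*

The next result shows that $u_*$ has the right order in all three parameters.

▶ **Theorem 2.** *For every $a\ge1$ there is a constant $\kappa$ with the following property. For $0<\varepsilon\le1/\kappa$ and $1\le K\le d/\kappa$, there are a finite class $C$ with $\mathrm{VCdim}(C)\le d$, a family $\mathcal P$ of distributions and an integer $m$ such that:*

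1. *$m^{\rm pr}_{C,P}(\varepsilon,1/10)\le m$ for all $P\in\mathcal P$.*
2. *Every semi-supervised learner $A$ with at most $u_*(d,\varepsilon,K)/\kappa$ unlabeled samples has $m^A_{C,P}(a\varepsilon,1/2)>Km$ for some $P\in\mathcal P$.*

Theorem 1 excludes $K=1$. At that value, the dependence on $d$ changes from linear to quadratic.

▶ **Theorem 3.**

1. *Theorem 1 holds for $K=1$ if $u_*(d,\varepsilon,K)$ is replaced by $(d^2/\varepsilon)\ln(d/\varepsilon)$.*
2. *There is an absolute constant $\kappa$ such that, for every $d\ge\kappa$, there are a finite class $C$ with $\mathrm{VCdim}(C)\le d$, a family $\mathcal P$ and an integer $m$ with the following properties. We have $m^{\rm pr}_{C,P}(\kappa/d,1/10)\le m$ for all $P\in\mathcal P$. Every semi-supervised learner $A$ with at most $d^2/\kappa$ unlabeled samples has $m^A_{C,P}(1/5,1/2)>m$ for some $P\in\mathcal P$.*

We add a few remarks.

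- Theorem 1 makes no assumption on $P$ and needs no formula for $m_{C,P}$. It applies also when $m_{C,P}$ is far below $1/\varepsilon$. Every saving from knowledge of $P$ in a VC class is therefore available, up to the stated slack, from $\tilde O(d/\varepsilon)$ unlabeled samples.
- A learner that knows $P$ can replace its hypothesis by a nearby concept, so $m^{\rm pr}_{C,P}(2\varepsilon,\delta)\le m_{C,P}(\varepsilon,\delta)$. Our proper learner thus competes with all learners at the price of a further factor 2 in accuracy.
- At constant confidence, $O(d/\varepsilon)$ labeled samples suffice under every distribution. For constant $K$ and $d\ge\ln(1/\varepsilon)$, Theorem 2 demands $\Omega(d\ln^2(1/\varepsilon)/\varepsilon)$ unlabeled samples. Finding out how to save labels can take more data than learning itself.
- A direct union bound proves Theorem 1 with about $d\cdot m_{C,P}$ unlabeled samples. By Theorem 3, no argument that preserves the number of labels can make this linear in $d$. Our main tool, Lemma 8, uses a small surplus of labels to run a fixed-distribution learner on samples that are atypical and slightly mislabeled.

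## 2 Definitions, Notations and Facts

We identify Boolean functions with sets and write $\rho(f,g)=P(f\oplus g)$, where $\oplus$ is the symmetric difference. For $U\in X^N$, $\rho_U(f,g)$ is the fraction of positions of $U$ on which $f$ and $g$ differ. Throughout, $L=\ln(1/\varepsilon)$, dimension bounds are positive integers, and learners may be randomized. The notation $O_\gamma$ hides constants that depend only on $\gamma$. We make the customary measurability assumptions.

### 2.1 Prerequisites from Probability Theory

We use the chain rule for relative entropy and the following standard inequalities (see [16]). If $Q$ has density $r$ with respect to $P$, then
$$\int(\sqrt r-1)^2\,dP\ \le\ \mathrm{KL}(Q\|P)\ \le\ \chi^2(Q\|P):=\int r^2\,dP-1, \tag{1}$$
and the total variation distance is at most $\frac12\sqrt{\chi^2(Q\|P)}$. For every event $E$,
$$\mathrm{KL}(Q\|P)\ge Q(E)\ln\frac1{P(E)}-\ln2. \tag{2}$$
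Let $\mathrm{kl}(a\|p)$ be the relative entropy of two Bernoulli distributions. It lies between $2(a-p)^2$ and $(a-p)^2/(p(1-p))$. Finally, if the mean of a binomial distribution is an integer, then it is a median [14].

▶ **Lemma 4** ([13, Section 5]). *Let $\varphi:X^k\to[0,1]$ have mean at most $p$ under $P^k$, and let $N\ge k\ge1$. For $U\sim P^N$, let $\bar\varphi(U)$ be the average of $\varphi$ over all ordered $k$-tuples of distinct positions of $U$. Then, for $p<a\le1$,*
$$\Pr[\bar\varphi(U)\ge a]\le\exp\big(-\lfloor N/k\rfloor\,\mathrm{kl}(a\|p)\big).$$

The multiplicative Chernoff bounds and a union bound give the next fact.

▶ **Lemma 5.** *Let $\gamma\in(0,1)$, and suppose that one of $M$ Boolean hypotheses has error at most $\varepsilon$. Select a hypothesis of least empirical error on at least $32\ln(M/\gamma)/(\gamma^2\varepsilon)$ independent labeled samples. With probability at least $1-\gamma$, its error is at most $(1+\gamma)\varepsilon$.*

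### 2.2 Prerequisites from Learning Theory

By Sauer's lemma, a class of VC-dimension at most $D$ has at most $(eN/D)^D$ restrictions to $N\ge D$ points. The first part of the next lemma follows from the covering bound in [10]. The second follows from the relative deviation bounds of Vapnik and Chervonenkis [4, Theorem 5.1], applied to symmetric differences.

▶ **Lemma 6.** *For every $\gamma\in(0,1)$ there is a constant $\kappa_0$ with the following property. Let $C\subseteq H$ be Boolean classes with $\mathrm{VCdim}(H)\le D$. Let $N\ge3D$ and $\omega=\kappa_0(D/N)\ln(N/D)$. Then, for every $P$:*

1. *There is $C'\subseteq C$ with $|C'|\le\gamma e^{\omega N}$ such that each $c\in C$ has some $c'\in C'$ with $\rho(c,c')\le\omega$.*
2. *With probability at least $1-\gamma$ over $U\sim P^N$, all $f,g\in H$ satisfy*
$$\rho_U(f,g)\le(1+\gamma)\rho(f,g)+\omega\quad\text{and}\quad\rho(f,g)\le(1+\gamma)\rho_U(f,g)+\omega. \tag{3}$$

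▶ **Lemma 7** ([12]). *A class of VC-dimension at most $D$ has a supervised learner whose expected error after $n$ labeled samples is at most $D/n$, for every target and every distribution.*

## 3 The Semi-supervised Versus the Fixed-Distribution Setting

Section 3.1 proves the upper bounds, including the first part of Theorem 3. Section 3.2 proves the lower bounds.

### 3.1 Proof of Theorem 1

Let $B$ be a learner for the fixed distribution $P$ that takes $m\ge1$ labeled samples. We may assume that it returns a hypothesis on every input. Let $n>m$, $\alpha=m/n$ and $0<\beta\le1/4$. We define a procedure $R$ that reads $n$ labeled points. Independently for each pair $(x,y)$, it makes one of four moves.

- *Drop*, with probability $1-\alpha$: output nothing.
- *Copy*, with probability $\alpha(1-2\beta)$: output $(x,y)$.
- *Flip*, with probability $\alpha\beta$: output $(x,1-y)$.
- *Replace*, with probability $\alpha\beta$: output a fresh point from $P$ with a uniformly random label.

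If at least $m$ pairs were output, $R$ runs $B$ on the first $m$ of them. Otherwise it returns a fixed concept. The procedure does not depend on the target. We show that on all but an exponentially small set of inputs, its chance of success is not too small.

▶ **Lemma 8.** *Fix $c\in C$, and say that a run succeeds if its hypothesis has error at most $\varepsilon$ with respect to $c$. Suppose that $B$ succeeds with probability at least $p>0$ on $m$ samples from $P$ labeled by $c$. For $t\ge0$, put*
$$\lambda=\frac2p\left(1+4\beta m+\frac{4t}{1-\alpha}+\frac{12\,\alpha t\ln(2/\beta)}{(1-\alpha)^2}\right).$$
*Call $S\in X^n$ bad for $c$ if there is a labeling $y$, differing from $c(S)$ in at most $t$ positions, such that $R(S,y)$ succeeds with probability less than $e^{-\lambda}$. Then $P^n[S\text{ is bad for }c]\le e^{-t}$.*

**Proof.** Suppose not. Draw $S=(x_1,\dots,x_n)$ from $P^n$ conditioned on being bad, and let $y=y(S)$ be a witnessing labeling. Put $b_i=\mathbb I(y_i\ne c(x_i))$, so that $\sum_ib_i\le t$. Let $r_i$ be the density, with respect to $P$, of $x_i$ given $x_1,\dots,x_{i-1}$. Put $\Delta_i=\int(\sqrt{r_i}-1)^2dP$. The law of $S$ has relative entropy at most $t$ from $P^n$. By (1) and the chain rule,
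$$\sum_i\mathbb E\Delta_i\le t. \tag{4}$$

We construct a guided procedure $R^*$ that turns $S$ into a perfect sample by rejection sampling, and then compare it with $R$. Coupling a conditioned product measure one coordinate at a time follows Marton [15].

*The guided procedure.* Put
$$a_i=\min\Big\{1,\frac{\alpha}{r_i(x_i)}\Big\},\qquad s_i=\int(\alpha-r_i)_+\,dP,\qquad\sigma_i=\frac{s_i}{1-\alpha+s_i}.$$
In step $i$, with probability $a_i$, $R^*$ outputs $(x_i,c(x_i))$. This move is a copy if $b_i=0$ and a flip if $b_i=1$. With probability $(1-a_i)\sigma_i$ it replaces the pair by $(x',c(x'))$, where $x'$ has density $(\alpha-r_i)_+/s_i$. Otherwise it drops the pair. It then runs $B$ as $R$ does.

Condition on $x_1,\dots,x_{i-1}$ and on the earlier outputs. These outputs depend only on $x_1,\dots,x_{i-1}$ and on independent coins, so $x_i$ still has density $r_i$. The mean of $1-a_i$ is $1-\alpha+s_i$. The point output in step $i$ therefore has the sub-probability density
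$$\min\{r_i,\alpha\}+(\alpha-r_i)_+=\alpha.$$
Thus the outputs of the steps are independent, and each step yields a correctly labeled sample from $P$ with probability $\alpha$. At least $m$ samples are produced with probability at least $1/2$. Hence $R^*$ succeeds with probability at least $p/2$.

*Comparison with $R$.* Record the moves, including the new pair of each replacement. Given $S$, the moves are independent under both procedures. The likelihood ratio of $R^*$ to $R$ in step $i$ is at most
$$\frac{1-a_i}{1-\alpha},\qquad\frac{a_i}{\alpha}\,e^{4\beta},\qquad\frac{a_i}{\alpha}\cdot\frac1\beta,\qquad\frac{1-a_i}{1-\alpha}\cdot\frac2\beta$$
for drop, copy, flip and replace, respectively. The last bound uses $(\alpha-r_i)_+\le\alpha$ and $\sigma_i/s_i\le1/(1-\alpha)$. Given $S$, the relative entropy of step $i$ is thus at most
$$\mathrm{kl}(a_i\|\alpha)+4\beta a_i+\big(a_ib_i+(1-a_i)\sigma_i\big)\ln(2/\beta). \tag{5}$$

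We bound the expectation of each term. For $r>0$ and $a=\min\{1,\alpha/r\}$ we claim that
$$r(a-\alpha)^2\le4\alpha(\sqrt r-1)^2.$$
If $r\ge\alpha$, the left side equals $\alpha(\sqrt r-1)^2(\sqrt\alpha+\sqrt{\alpha/r})^2$. If $r<\alpha$, it equals $r(1-\alpha)^2\le\alpha(1-r)^2$. The claim follows in both cases. Together with $\mathrm{kl}(a\|\alpha)\le(a-\alpha)^2/(\alpha(1-\alpha))$, it gives
$$\mathbb E\,\mathrm{kl}(a_i\|\alpha)\le\frac{4\,\mathbb E\Delta_i}{1-\alpha}.$$
Next, $\mathbb Ea_i\le\alpha$ and $\mathbb E[(1-a_i)\sigma_i]=\mathbb Es_i$, where
$$s_i\le\alpha P[r_i<\alpha]\le\frac{\alpha\Delta_i}{(1-\sqrt\alpha)^2}\le\frac{4\alpha\Delta_i}{(1-\alpha)^2}.$$
Finally, $a_ib_i\le4\alpha b_i+a_i\,\mathbb I(r_i(x_i)<1/4)$. Given $x_1,\dots,x_{i-1}$, the last summand has mean at most $\alpha P[r_i<1/4]\le4\alpha\Delta_i$.

Sum (5) over $i$ and use (4). The joint law of $S$, the moves and the coins of $B$ under $R^*$ has relative entropy at most $p\lambda/2-1$ from their joint law under $R$. Success is the same event in both experiments. It has probability at least $p/2$ under $R^*$. It has probability less than $e^{-\lambda}$ under $R$, because $S$ is always bad. By (2), the relative entropy is at least $p\lambda/2-\ln2$, a contradiction. ◀

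We now treat learners with a common hypothesis class $H$. Our learner pools all its points and plays optimally on the pool. This design generalizes the one-inclusion strategy [12] and is also used in [7]. The work lies in showing that a small pool is almost as easy as $P$.

▶ **Lemma 9.** *For every $\gamma\in(0,1/4]$ there is a constant $\kappa$ with the following property. Let $C\subseteq H$ be Boolean classes with $\mathrm{VCdim}(H)\le D$, and let $\varepsilon\le1/3$. Assume that either*

*(a) $K\ge1+\gamma$ and $u\ge\kappa\,u_*(D,\varepsilon,K)$, or*

*(b) $K=1$ and $u\ge\kappa(D^2/\varepsilon)\ln(D/\varepsilon)$.*

*Then there is a learner $A$, with $u$ unlabeled samples and hypotheses in $H$, such that the following holds for all $P,\delta,m$. If some learner $B$ with hypotheses in $H$ learns $C$ under $P$ with accuracy $\varepsilon$ and confidence $\delta$ from $m$ labeled samples, then*
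$$m^A_{C,P}((1+7\gamma)\varepsilon,\delta+6\gamma)\le Km.$$

**Proof.** *The learner.* Given $n$ labeled samples, $A$ shuffles all $N=n+u$ points into a sequence $U$. It considers the following game, in which $U$ is fixed and known.

1. An adversary chooses $c\in C$.
2. The labels of $c$ are revealed on a uniformly random set of $n$ positions.
3. The player names $h\in H$, and wins if $\rho_U(h,c)\le(1+4\gamma)\varepsilon$.

Only restrictions to $U$ matter, so the game is finite. Let $\mathrm{val}(U)$ be the largest winning probability that a randomized player can guarantee. The learner applies an optimal strategy to the labels it holds. Given $U$, their positions form a uniformly random $n$-set, so it wins with probability at least $\mathrm{val}(U)$.

Now let $n\ge\lfloor Km\rfloor$. We may assume that $\delta\le1-\gamma$. We will show that, with probability at least $1-2\gamma$,
$$U\text{ satisfies (3)}\quad\text{and}\quad\mathrm{val}(U)\ge1-\delta-4\gamma. \tag{6}$$
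A strategy that witnesses (6) may use $P$ and $B$, although $A$ knows neither. It may also use any non-adaptive, permutation-invariant scheme for sampling at most $n$ positions. Indeed, a random $n$-superset of the sampled positions is uniformly distributed, so the scheme can be simulated conditionally on the revealed set.

*Parameters.* Take $\omega$ and $C'$ from Lemma 6. Put $w=(1+\min\{D,L\}/K)/\varepsilon$ in situation (a), and $w=D/\varepsilon$ in situation (b). Let $\eta>0$ be sufficiently small in terms of $\gamma$. In (a) we have $N/D\ge\kappa Lw$ and $\ln(Lw)\le3L$. In (b) we have $N/D\ge\kappa w\ln w$. For $\kappa$ large enough, both give
$$\omega w\le\eta^2,\qquad\text{and in particular}\qquad3\omega\le\gamma\varepsilon. \tag{7}$$
Under (3), a winning hypothesis has error at most $(1+\gamma)(1+4\gamma)\varepsilon+\omega\le(1+7\gamma)\varepsilon$. So (6) implies the lemma.

For $c\in C$, let $c'\in C'$ satisfy $\rho(c,c')\le\omega$. Under (3) we have, for all $h\in H$,
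$$\rho_U(c,c')\le3\omega,\qquad\text{and}\qquad\rho(h,c')\le\varepsilon\ \Longrightarrow\ \rho_U(h,c)\le(1+2\gamma)\varepsilon. \tag{8}$$

**Case 1:** $n\ge2D/(\gamma\varepsilon)$.

Apply Lemma 7 to the uniform distribution on $U$. By Markov's inequality, its hypothesis is within $\rho_U$-distance $\varepsilon/2$ of $c$ with probability at least $1-\gamma$. Any concept within distance $\varepsilon/2$ of that hypothesis then wins.

**Case 2:** $\omega m\le\gamma^2$.

For $c'\in C'$, let $\varphi_{c'}(S)$ be the probability that $B$ fails for the target $c'$ on $S\in X^m$. Its mean is at most $\delta$. By Lemma 4, $\bar\varphi_{c'}(U)\ge\delta+\gamma$ has probability at most $e^{-\gamma^2N/m}\le e^{-\omega N}$. (For $m=0$ it has probability zero.) So with probability at least $1-\gamma$, this happens for no $c'\in C'$.

Fix such a $U$ that also satisfies (3). The player runs $B$ on $m$ distinct random positions. By (8), $c$ and $c'$ agree on them except with probability $3\omega m\le\gamma$. Again by (8), the player wins with probability at least $1-\delta-2\gamma$.

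**Case 3:** neither of the above.

Then $Km<n+1\le3D/(\gamma\varepsilon)$. If $w\ge D/(K\varepsilon)$, this would give $\omega m\le3\eta^2/\gamma\le\gamma^2$, which is Case 2. Hence we are in situation (a) with $L<D$, so that $\varepsilon w=1+L/K$. Moreover $m>\gamma^2/\omega\ge\gamma^2/\eta^2\ge8/\gamma$.

Put $n_1=\lfloor(1+K)m/2\rfloor$, $n_2=\lfloor Km\rfloor-n_1$ and $\alpha=m/n_1$. Both $n_1-m$ and $n_2$ are at least $(K-1)m/2-1\ge\gamma Km/8$. Therefore
$$1-\alpha\ge\gamma/8,\qquad\alpha\le2/K,\qquad n_2\ge\gamma Km/8.$$
Apply Lemma 8 to inputs of length $n_1$, with
$$p=\gamma,\qquad\beta=\eta\varepsilon,\qquad t=8\omega n_1/\gamma^3>8/\gamma.$$
By (7), $t(1+L/K)=t\varepsilon w=O_\gamma(\eta^2\varepsilon Km)$. Hence
$$\lambda=O_\gamma\big(\eta\varepsilon m+t(1+L/K)\ln(1/\eta)\big)=O_\gamma(\eta\,\varepsilon Km), \tag{9}$$
with constants that do not depend on $\eta$.

Fix $c'\in C'$. By Lemmas 4 and 8 and by (2), the probability that at least a $\gamma$-fraction of the $n_1$-tuples from $U$ are bad for $c'$ is at most
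$$\exp\big(-\lfloor N/n_1\rfloor(\gamma t-\ln2)\big)\le\exp\big(-\gamma tN/(4n_1)\big)\le e^{-\omega N}.$$
With probability at least $1-\gamma$, this happens for no $c'\in C'$. Fix such a $U$ that also satisfies (3).

The player draws a tuple $S$ of $n_1$ distinct random positions. It runs $R$ independently $M=\lceil e^\lambda\ln(1/\gamma)\rceil$ times on the same input $(S,c(S))$. As in [11], it then selects among the results by validation, using $n_2$ independent uniform positions. Each of the following fails with probability at most $\gamma$, the last two conditionally on their predecessors.

- $S$ is not bad for $c'$.
- The labelings $c(S)$ and $c'(S)$ differ in at most $t$ positions. Indeed, the expected number of differences is at most $3\omega n_1\le\gamma t$.
- Some run returns an $h$ with $\rho(h,c')\le\varepsilon$. By (8), this $h$ has $\rho_U(h,c)\le(1+2\gamma)\varepsilon$.
- The selected hypothesis has $\rho_U$-error at most $(1+\gamma)(1+2\gamma)\varepsilon\le(1+4\gamma)\varepsilon$. By (9), Lemma 5 requires $O_\gamma(\eta Km)$ samples for this. That is at most $n_2$ when $\eta$ is small enough.

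Thus $\mathrm{val}(U)\ge1-4\gamma$, and (6) holds in all cases. ◀

To compete with unrestricted learners, we show that their hypotheses can be moved into a class of dimension $O_\gamma(d)$. The argument is a localized form of the weak regularity method of Frieze and Kannan [8]. Put $k=\lceil8/\gamma^2\rceil$. Let $G$ consist of all functions $\psi(c_0(x),\dots,c_k(x))$ with $c_0,\dots,c_k\in C$ and $\psi:\{0,1\}^{k+1}\to[0,1]$.

▶ **Lemma 10.** *For all $P$, $\varepsilon>0$ and $h:X\to[0,1]$, there is $g\in G$ such that every $c\in C$ with $\mathbb E|h-c|\le\varepsilon$ satisfies $\mathbb E|g-c|\le(1+\gamma)\varepsilon$.*

**Proof.** Let $C_h$ be the set of these concepts. We may assume that it has an element $c_0$. Given $c_0,\dots,c_j$, put $g_j=\mathbb E[h\mid c_0,\dots,c_j]$. In $L_2(P)$ we have $\|h-g_0\|^2\le\|h-c_0\|^2\le\varepsilon$. The function $h-g_j$ is orthogonal to $1$ and to $c_0$. Hence, for $c\in C_h$,
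$$\mathbb E|g_j-c|-\mathbb E|h-c|=2\,\mathbb E[(h-g_j)(c-c_0)].$$
If this exceeds $\gamma\varepsilon$ for some $c\in C_h$, set $c_{j+1}=c$. Then
$$\gamma\varepsilon/2<\mathbb E[(g_{j+1}-g_j)(c-c_0)]\le\|g_{j+1}-g_j\|\sqrt{2\varepsilon}.$$
By Pythagoras, this step decreases $\|h-g_j\|^2$ by more than $\gamma^2\varepsilon/8$. The process therefore stops after at most $k$ steps, and its last function is the desired $g$. ◀

**Proof of Theorem 1 and of the first part of Theorem 3.** The statements on proper learners follow from Lemma 9 with $H=C$, after rescaling $\gamma$.

For the general statements, pass to the domain $X\times[0,1)$ with an independent uniform second coordinate. The learner can attach this coordinate to its samples. Represent $g\in G$ by the set $\{(x,z):z<g(x)\}$, and let $H$ be the class of these sets. The representation preserves errors, and $H$ contains a copy of $C$. On $N\ge d$ points, $H$ has at most
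$$(eN/d)^{(k+1)d}(N+1)^{2^{k+1}}\le(eN/d)^{O_\gamma(d)}$$
restrictions. So $\mathrm{VCdim}(H)=O_\gamma(d)$.

By Lemma 10, an optimal learner for $P$ can be made to return hypotheses in $H$, with accuracy $(1+\gamma)\varepsilon$ and with the same confidence and sample size. Apply Lemma 9 with this accuracy, and rescale $\gamma$. ◀

### 3.2 Proof of Theorems 2 and 3

In our main construction, each concept has a small set of positive points that give away part of its description. The distribution avoids this set for one concept. A learner that knows $P$ can then draw a conclusion from the absence of positive examples. A semi-supervised learner cannot, because the sets of many other concepts are missing from its sample by chance.

The construction has the following ingredients:

- an integer $r\ge10$, a finite field $\mathbb F_q$, and a weight $\theta\in(0,1)$;
- a finite set $Y$ with concepts $g_w\subseteq Y$ for $w\in W$, where $|W|\le2^r$;
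- a map $w\mapsto j(w)$, and a finite set $T$ with subsets $T_j$, each of size $\tau|T|$.

Let $Z=T\times\mathbb F_q^r\times\mathbb F_q$, and let the domain be the disjoint union of $Y$ and $Z$. For $v\in\mathbb F_q^r$ put
$$E_{j,v}=\{(z,\xi,\zeta)\in Z:\ z\in T_j,\ \zeta=\langle v,\xi\rangle\},\qquad c_{w,v}=g_w\cup E_{j(w),v}.$$
Let $C$ be the class of all $c_{w,v}$. Let $P_0$ spread mass $1-\theta$ uniformly over $Y$ and mass $\theta$ uniformly over $Z$. The family $\mathcal P$ consists of the distributions $P_{j,v}$ whose density $f_{j,v}$ with respect to $P_0$ is

- $0$ on $E_{j,v}$,
- $q/(q-1)$ on the other points of $Z$ with $z\in T_j$,
- $1$ elsewhere.

For given $w$ we compare two experiments. In the *real* one, $v$ is uniformly random, the distribution is $P_{j(w),v}$ and the target is $c_{w,v}$. In the *blank* one, the distribution is $P_0$ and the labels are given by $g_w$.

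▶ **Lemma 11.** *We have $\mathrm{VCdim}(C)\le5r$. If the total number $N$ of labeled and unlabeled samples is at most $r(q-1)\ln q/(2\theta\tau)$, then for every $w$ the learner's inputs in the two experiments have total variation distance at most $1/10$.*

**Proof.** The graphs of the linear forms on $\mathbb F_q^r$ have VC-dimension at most $r$. Indeed, among $r+1$ points on one graph, some point is a linear combination of the others, and it lies on every graph that contains them. So $C$ is a union of at most $2^r$ classes of dimension at most $r$. If it shatters $\ell\ge r$ points, then $2^\ell\le(2e\ell/r)^r$, which forces $\ell<5r$.

In the real experiment no sample falls into $E_{j(w),v}$. Both experiments therefore label their points by $g_w$, and it suffices to compare the unlabeled points. For $v\ne v'$, the two linear forms agree on a $1/q$-fraction of all $\xi$. The mean of $f_{j,v}f_{j,v'}$ over the points with $z\in T_j$ is thus
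$$\frac1q\cdot\frac q{q-1}+\frac{q-1}q\cdot\frac{q(q-2)}{(q-1)^2}=1.$$
Hence $\int f_{j,v}f_{j,v'}\,dP_0=1$, whereas $\int f_{j,v}^2\,dP_0=1+\theta\tau/(q-1)$. The $\chi^2$-divergence of the real experiment from the blank one is therefore
$$q^{-r}\Big(\big(1+\tfrac{\theta\tau}{q-1}\big)^N-1\Big)\le q^{-r/2}.$$
The total variation distance is at most $q^{-r/4}/2\le1/10$. ◀

**Proof of Theorem 2.** Put $r=\lfloor d/5\rfloor$, $k=\min\{r,\lfloor L/2\rfloor\}$ and $a'=3200a$. For large $\kappa$ we have $r\ge10$ and $k\ge\min\{d,L\}/10$. In each of two cases we show that, for a random pair of distribution and target, a learner with $n=\lfloor Km\rfloor$ labels fails with probability greater than $1/2$. Some fixed pair then has the same property.

**Case 1:** $K\le k/(4a')$.

Let $Y=[k]$, $W=T=\{0,1\}^k$, $g_w(i)=w_i$, $j(w)=w$ and $T_j=\{j\}$. Thus $\tau=2^{-k}$. Set $1-\theta=8a\varepsilon\le1/2$. Choose a power of two $Q$ with
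$$\frac{k}{a'K\varepsilon}<Q\le\frac{2k}{a'K\varepsilon},$$
and put $q=Q/2^k$ and $m=5Q$. Then $Q>4/\varepsilon$ and $q\ge\varepsilon^{-1/2}$.

Suppose that the distribution $P_{j^*,v^*}$ is known. If the learner sees a positive example $(z,\xi,\zeta)\in Z$, it returns $c_{z,0}$. Otherwise it returns $c_{j^*,0}$. Each set $E_{j,v}$ has probability at most $2/Q$. So the error is at most $4/Q\le\varepsilon$ whenever the index $w$ of the target is identified. For $w=j^*$ this always happens. For $w\ne j^*$, the set $E_{w,v}$ has probability $\theta/Q\ge1/(2Q)$. It is missed with probability at most $e^{-5/2}<1/10$.

Now consider a semi-supervised learner in the blank experiment, with $w$ uniformly random. The expected number of labeled samples in $Y$ is at most $5KQ\cdot8a\varepsilon\le k/40$. With probability at least $0.9$, at least $3k/4$ bits of $w$ remain unseen. Given the learner's input and coins, the terms $|h(i)-w_i|$ for these bits are independent, with mean $1/2$ and variance at most $1/4$. By Chebyshev's inequality, their sum exceeds $k/8$ with probability at least $1-4/k\ge0.9$. So with probability at least $0.8$, the error on $Y$ alone exceeds $a\varepsilon$.

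By Lemma 11, this event has probability at least $0.7$ in the real experiment, provided that $N\le rQL/8$. Since $n\le5KQ\le rQL/16$, the learner may be given $rQL/16$ unlabeled samples. As $K\le\min\{d,L\}$, this number is at least $u_*(d,\varepsilon,K)/(3200a')$.

**Case 2:** $K>k/(4a')$.

Here $u_*(d,\varepsilon,K)=O_a(dL/\varepsilon)$, and a simpler family suffices. It is an algebraic version of the distributions with one heavy literal in [5, 9].

Let $q\in[2/\varepsilon,4/\varepsilon)$ be a power of two, and let $\mu$ be uniform on $\mathbb F_q^d\times\mathbb F_q$. The concepts $c_v$ are the graphs of the linear forms $\langle v,\cdot\rangle$. The functions $f_v=qc_v-1$ are orthogonal in $L_2(\mu)$, with mean 0 and squared norm $q-1$. Put $s=4a\varepsilon\le1/4$, and let $P_v$ have density $1+sf_v$. Thus $P_v$ is a mixture of $\mu$, with weight $1-s$, and of the uniform distribution on $c_v$.

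We have $P_v(c_v)\ge4\varepsilon$, while $P_v(c_{v'})=1/q\le\varepsilon/2$ for $v'\ne v$. A learner that knows $P_v$ returns $c_v$ if it is consistent with the sample, and any other concept if it is not. With $m=\lceil1/\varepsilon\rceil$ labels it fails with probability at most $e^{-7/2}<1/10$.

Let $v$ be uniformly random, with distribution $P_v$ and target $c_v$. Suppose that $h$ has error at most $a\varepsilon=s/4$. Then the mean of $h$ on $c_v$ is at least $3/4$, and
$$\int h\,d\mu\le\frac1q+\frac s{4(1-s)}\le s.$$
It follows that $\int hf_v\,d\mu\ge1/2$ and $\int h^2d\mu\le s$. By Bessel's inequality, one hypothesis is successful for at most $4sq\le64a$ values of $v$.

Compare this with an experiment in which the input is independent of $v$: the points come from $\mu$, and each label is 1 with probability $1/q$. By (1), each point contributes at most $s^2q$ to the relative entropy. Each label contributes at most $(s+1/q)\ln q+2/q$. With $u\le u_*/\kappa$ unlabeled samples and $n\le2d/(\kappa\varepsilon)$ labeled ones, the total is
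$$O_a(u\varepsilon+n\varepsilon L)=O_a(dL/\kappa).$$
In the comparison experiment, the learner succeeds with probability at most $64a\,q^{-d}$. By (2), its true success probability is at most
$$\frac{O_a(dL/\kappa)+\ln2}{d\ln q-\ln(64a)},$$
which is less than $1/2$ for large $\kappa$. ◀

**Proof of the second part of Theorem 3.** Let $k$ be a large even absolute constant, and let $r=\lfloor d/5\rfloor$ be large in terms of $k$. We use the construction of Lemma 11 with $q=2$ and $\theta=16k/r$. Let $Y=W=\mathbb F_2^r$, let $g_w$ be the parity $\langle w,\cdot\rangle$, and let $j(w)$ consist of the first $k$ bits of $w$. Let $T=\mathbb F_2^k\times\mathbb F_2$, and let $T_j$ be the graph of $\langle j,\cdot\rangle$. Thus $\tau=1/2$.

Put $m=r+16k-k/2$. Among $m$ labeled samples, the number in $Y$ has mean $r-k/2-O(k^2/r)$ and variance $O(k)$. With probability $1-O(1/k)$,
$$\text{the number of labeled samples in }Y\text{ lies in }[\,r-3k/4,\ r-k/4\,]. \tag{10}$$

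Suppose that $P_{j^*,v^*}$ is known, and let the target be $c_{w,v}$ with $j=j(w)$. Call $j'$ *possible* if every positive example from $Z$ has its first component in $T_{j'}$. The true $j$ is always possible. The learner guesses $j^*$ if it is possible, and otherwise any possible value. This is correct when $j=j^*$.

Let $j\ne j^*$. For each $j'\ne j$, the set $T_j\setminus(T_{j'}\cup T_{j^*})$ contains at least $1/8$ of $T$. So one sample rules out $j'$ with probability at least $\theta/16=k/r$. As $m\ge r$, the guess is wrong with probability at most $2^ke^{-k}$.

The learner obtains the remaining $r-k$ bits of $w$ from the linear equations given by its samples in $Y$. Under (10), these equations have full rank except with probability $2^{-k/4}$. It returns $c_{w,0}$, whose error is at most $\theta=O(1/d)$. For large $k$, the total failure probability is below $1/10$.

Now consider the blank experiment, with $m$ labels and uniformly random $w$. Under (10), the learner's input leaves $w$ uniformly distributed over at least $2^{k/4}$ values. Distinct parities differ on half of $Y$. So a hypothesis has average error below $1/4$ on $Y$ for at most one of them. For large $k$, the error on $Y$ is therefore at least $(1-\theta)/4>1/5$ with probability at least $0.9$.

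By Lemma 11, this probability is at least $0.8$ in the real experiment, as long as $N\le r^2\ln2/(16k)$. Since $m=O(r)$, this allows $\Omega(d^2)$ unlabeled samples. ◀

## 4 Final Remarks

For VC classes in the non-agnostic model, the results justify treating unlabeled data as knowledge of the distribution, up to the slack in Theorem 1. They also give the worst-case cost of that idealization.

Several questions are not settled here. Our lower bounds concern particular classes, and other classes need no unlabeled data at all if constant-factor losses are tolerated [9]. One would like to know the cost for each class. Our loss in confidence is additive, and we have not optimized the dependence on $\gamma$. The learner solves a game that can have exponential size, and the oracle lower bounds in [7] suggest that efficiency will require structure in the class. Finally, Lemma 9 takes a union bound over a cover of the possible labelings, so the agnostic model requires a different argument.

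## References

1. M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57(3), 2010.
2. S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, 2008.
3. G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86(2), 1991.
4. S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.
5. M. Darnstädt, H. U. Simon, and B. Szörényi. Unlabeled data does provably help. In *STACS*, 2013.
6. S. Dughmi and A. F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.
7. S. Dughmi and A. F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.
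8. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2), 1999.
9. A. Golovnev, D. Pál, and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. In *ICML*, 2019.
10. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2), 1995.
11. D. Haussler, M. Kearns, N. Littlestone, and M. K. Warmuth. Equivalence of models for polynomial learnability. *Information and Computation*, 95(2), 1991.
12. D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.
13. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.
14. R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1), 1980.
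15. K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.
16. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
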